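# Efficient Nonparametric Estimation and Inference for First-Price Auctions with Arbitrary Numbers of Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Marmer, Shneyerov and Xu (2019) show that, with a fixed number of bidders, a monotonicity-constrained estimator of the valuation density is asymptotically normal and less variable than that of Guerre, Perrigne and Vuong (2000). This paper determines the smallest asymptotic variance that any estimator can have for a given worst-case bias. It also constructs a monotonicity-constrained, asymptotically normal estimator that comes arbitrarily close to this bound. The numbers of bidders may differ across auctions and grow without restriction. With a fixed number of bidders, the new estimator strictly improves on that of Ma et al. With some large auctions, it can converge faster than the classical optimal rate.

## 1 Introduction

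Nonparametric analysis of first-price auctions usually starts from the two-step density estimator of Guerre, Perrigne and Vuong (2000, GPV hereafter). Its limit distribution was found by Ma, Marmer and Shneyerov (2019). Ma, Marmer, Shneyerov and Xu (2019, MMSX hereafter) make the first step monotone by smooth rearrangement. Their main theorem states that the resulting estimator, RGPV, is asymptotically normal with a variance no larger than that of the GPV estimator.

That theorem leaves two questions open. First, additional smoothing always trades variance for bias, so one would like to know how small the variance can be when the bias is held fixed. Second, the theorem fixes the number of bidders, although auctions of very different sizes are often pooled.

This paper answers both questions together. Let auction $l$ have $N_l$ bidders, and let $m_{N_l-1}(v)$ be the equilibrium markup of a bidder with valuation $v$. The information in the bids about the density at $v$ is described by the function
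$$\Lambda(\omega):=\sum_{l=1}^L\frac{N_l}{1+m_{N_l-1}(v)^2\omega^2}.\tag{1.1}$$
Theorem 1 gives an asymptotically normal estimator whose variance is governed by $1/\Lambda$. Only the total number of bids has to diverge. Theorem 2 shows that no estimator can do better, constant included.

The minimax rate follows for every configuration of auction sizes. For twice differentiable densities, every rate between $L^{-2/7}$ and $L^{-2/5}$ occurs, even when the average number of bidders is bounded.

Other estimators have been proposed by Marmer and Shneyerov (2012), Luo and Wan (2018), Pinkse and Schurter (2019), and Gimenes and Guerre (2022). These papers keep the number of bidders bounded. Marmer and Shneyerov consider weighting across finitely many auction sizes, and Pinkse and Schurter establish efficiency for root-$L$ estimable functionals. Menzel and Morganti (2013) and Bugni and Wang (2023) study the role of auction size when only order statistics or prices are observed.

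Several ideas below are borrowed. The pilot estimator combines the quantile form of the first-order condition, used in the papers above, with rearrangement (Dette, Neumeyer and Pilz, 2006). One-step correction with sample splitting is classical (Schick, 1986). The frequency-dependent weights resemble those of heteroscedastic deconvolution (Delaigle and Meister, 2008). The efficiency criterion is that of Low (1995), who treated Gaussian models. The lower bound uses optimal-recovery duality (Donoho, 1994) and a Hellinger chaining argument as in Derumigny and Schmidt-Hieber (2023).

Section 2 defines the model and the estimator. Section 3 states the main results, and Section 4 gives confidence intervals. The appendix contains all proofs.

**Notation.** $\|\cdot\|_A$ is the sup-norm on $A$, $\|\cdot\|$ is the $L^2(\mathbb R)$ norm, and $\|X\|_{L^p}:=(\mathrm E|X|^p)^{1/p}$. The Fourier transform is $K^{\mathrm{ft}}(\omega):=\int K(u)e^{-i\omega u}du$. The constants $c,C$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on the auction sizes or the sample size.

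## 2 The Auction Model and Estimation

All bids from $L$ auctions are observed. The sizes $N_l\ge2$ are nonrandom and known. Limits are taken along an arbitrary sequence of designs $(N_1,\dots,N_L)$ with $n:=\sum_lN_l\to\infty$.

*Group $k$* consists of the $n_k$ bids from auctions with $k+1$ bidders. Sums over $k$ run over nonempty groups, for which $n_k\ge k+1$. Fix a point $v$, an integer $R\ge1$ and constants $\eta,M,C_0>0$. Write $I_j:=[v-j\eta,v+j\eta]$.

**Assumption 1 (Data Generating Process).** The valuations are i.i.d. with CDF $F\in\mathcal F$. The class $\mathcal F$ consists of the distributions such that:

(a) the support is an interval that contains $I_6$ and lies in $[0,C_0]$, and the density satisfies $1/C_0\le f\le C_0$ there;

(b) $f^{(R-1)}$ is Lipschitz on $I_6$, with $\|f^{(R)}\|_{I_6}\le M$.

Any bounded density satisfying Assumption 1 of MMSX belongs to such a class with $R=2$. Call $F$ *interior* if the three bounds on $f$ and $f^{(R)}$ hold with slack. Neighborhoods in $\mathcal F$ refer to the distance $\|F-\tilde F\|_{\mathbb R}+\|f-\tilde f\|_{I_6}$.

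A bidder with valuation $t$ and $k$ rivals bids $s_k(t):=t-m_k(t)$, where
$$m_k(t):=\int_0^t\Big(\frac{F(u)}{F(t)}\Big)^kdu,\qquad s_k'=\frac{km_kf}{F}.\tag{2.1}$$
With $Q:=F^{-1}$, the bid quantile function $\beta_k:=s_k\circ Q$ satisfies
$$\beta_k(\alpha)=\int_0^1Q(\alpha y)ky^{k-1}dy,\qquad Q(\alpha)=\beta_k(\alpha)+\frac{\alpha}{k}\beta_k'(\alpha).\tag{2.2}$$
For $h\in(0,1)$, define
$$\tau_k(h):=\min\{1,kh\},\qquad W(h):=\sum_kn_k\tau_k(h)^2,\qquad a_k(h):=\frac{n_k\tau_k(h)^2}{W(h)}.$$
The quantity $W(h)$ is the effective sample size at bandwidth $h$. It is nondecreasing, and $W(h)/h^2$ is nonincreasing. The pilot bandwidth $h_0$ is the solution of
$$h_0^{2R+2}W(h_0)=\log(1/h_0).$$
Since $W(h)\ge nh^2$, we have $h_0\to0$.

Split every group, independently of the bids, into two folds whose sizes differ by at most one. Estimation has three steps.

*Step 1: a pilot distribution.* Let $\hat\beta_k$ be the empirical quantile function of the first fold of group $k$. For a kernel $K_0$, set
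$$\hat Q(\alpha):=\sum_ka_k(h_0)\int\frac1{h_0}K_0\Big(\frac{u-\alpha}{h_0}\Big)\Big\{\hat\beta_k(u)\,du+\frac uk\,d\hat\beta_k(u)\Big\},$$
$$\check F(t):=h_0+\int_{h_0}^{1-h_0}\mathbb 1\big(\hat Q(\alpha)\le t\big)\,d\alpha.$$
Let $H$ be a measurably chosen minimizer of $\|H-\check F\|_{I_2}$ among functions on $I_2$ with $\eta/C_0\le H\le1$, $1/C_0\le H'\le C_0$ and $|H^{(R+1)}|\le M$.

*Step 2: monotone strategies.* With $t_0:=v-2\eta$, define for $t\in I_2$
$$\hat m_k(t):=\big\{t_0-\hat\beta_k(H(t_0))\big\}_+\Big(\frac{H(t_0)}{H(t)}\Big)^k+\int_{t_0}^t\Big(\frac{H(u)}{H(t)}\Big)^kdu,\qquad\hat s_k(t):=t-\hat m_k(t).$$
Then $\hat s_k'=k\hat m_kH'/H$. Thus the estimated strategies are strictly increasing, and all solve the equilibrium equation for the same distribution $H$. A second-fold bid $B$ in group $k$ receives the pseudo valuation $\hat V:=\hat s_k^{-1}(B)$, truncated to $I_2$.

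*Step 3: corrected smoothing.* Choose a kernel $K$, a bandwidth $h$ and a constant $\lambda\in(0,1]$. For a vector $\mathbf x=(x_k)$ of markups, split $K=\sum_kK_k[\mathbf x]$ by
$$K_k[\mathbf x]^{\mathrm{ft}}:=w_kK^{\mathrm{ft}},\qquad w_k(\omega)\propto\frac{n_k}{1+(x_k/h)^2(\omega^2+\lambda^2)},\qquad\sum_kw_k(\omega)=1.\tag{2.3}$$
Write $K_k$ when $x_k=m_k(v)$, and $\hat K_k$ when $x_k=\hat m_k(v)$. If all auctions have the same size, both equal $K$.

Fix a smooth cutoff $\zeta$ supported in $I_1$ and equal to one near $v$. Put
$$\kappa_k(t):=\frac{\zeta(t)}h\hat K_k\Big(\frac{t-v}h\Big),\qquad\Psi_k(t):=\kappa_k(t)-\hat m_k(t)\kappa_k'(t)+\int_t^\infty\kappa_k'\hat m_k\frac{H'}H\,du.$$
The first term of $\Psi_k$ is ordinary kernel smoothing. The other two remove the first-order effect of the pilot error.

Average $\Psi_k(\hat V)$ over the second fold of group $k$, and sum over $k$. Repeat all three steps with the folds exchanged. The estimator $\hat f(v)$ is the mean of the two results.

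## 3 Asymptotic Properties

**Assumption 2 (Kernel).** $K,K_0\in C_c^\infty(\mathbb R)$ integrate to one. $K_0$ is supported in $[-1,1]$, and its moments of orders $1,\dots,R$ vanish.

**Assumption 3 (Bandwidth).** $h\le h_0$, $\;h_0^{R+1}\log(1/h_0)=o(h)$, and $hW(h)\to\infty$.

For fixed $N_l=N$ and $R=2$, we have $h_0\asymp(\log L/L)^{1/8}$. Assumption 3 then allows $h\asymp L^{-\gamma}$ for all $1/8\le\gamma<1/3$.

In that setting, RGPV uses kernels $K_f=K_r$ and $K_g$, and bandwidths $h_f=h_r\asymp h_g\asymp L^{-\gamma}$ in fixed ratios. For $1/7<\gamma<1/3$, Theorem 1 of MMSX gives
$$(Lh_f^2h_g)^{1/2}\big(\hat f_{RGPV}(v)-f(v)\big)\to_d\mathrm N(0,\mathrm V_{RGPV}(v)),\qquad\mathrm V_{RGPV}(v)\le\mathrm V_{GPV}(v).$$
Let $c_v:=s_{N-1}'(v)h_f/h_g$. The substitution $w=c_vy$ in their variance formula shows that
$$\frac{\mathrm V_{RGPV}(v)}{Lh_f^2h_g}=\frac{f(v)m_{N-1}(v)^2\|K_e'\|^2}{nh_f^3},\qquad K_e:=K_f*K_r*\big(c_vK_g(c_v\,\cdot)\big).\tag{3.1}$$
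The GPV variance has the same form without the factor $K_r$.

For general designs, let $f_h(v):=\int K(u)f(v+hu)\,du$. This is the mean of the infeasible kernel estimator that uses the true valuations. With $\rho_k:=m_k(v)/h$, define
$$\sigma^2:=\frac{f(v)}h\sum_k\frac{\|K_k\|^2+\rho_k^2\|K_k'\|^2}{n_k},\qquad\mathrm V_K(F):=\frac{f(v)}{2\pi h}\int\frac{|K^{\mathrm{ft}}(\omega)|^2}{\Lambda(\omega/h)}\,d\omega.\tag{3.2}$$

**Theorem 1.** Under Assumptions 1–3, uniformly in $F\in\mathcal F$,
$$\frac{\hat f(v)-f_h(v)}\sigma\to_d\mathrm N(0,1),\qquad\frac{\mathrm{Var}[\hat f(v)]}{\sigma^2}\to1,\qquad\big|\mathrm E\hat f(v)-f_h(v)\big|\lesssim\frac{h_0^{2R+1}}h.$$
Moreover, $\mathrm V_K\asymp1/(hW(h))$ and $\mathrm V_K\le\sigma^2\le(1+C\lambda)\mathrm V_K$, where $C$ does not depend on $\lambda$.

**Remark 3.1.** If every auction has $N$ bidders, then
$$\sigma^2=\mathrm V_K=\frac{f(v)}{NL}\Big(\frac{\|K\|^2}h+\frac{m_{N-1}(v)^2\|K'\|^2}{h^3}\Big),\qquad m_{N-1}(v)\asymp\frac1N.$$
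Fixed-$N$ formulas such as (3.1) contain only the second term. The first dominates when $Nh\to\infty$, and the estimator is then as precise as if the valuations were observed.

To compare estimators at equal bias, define
$$\mathrm b(K):=\sup\Big\{\Big|\int K\varphi-\varphi(0)\Big|:\|\varphi^{(R)}\|_{\mathbb R}\le1\Big\},\qquad\mathrm V^*(F):=\inf_{K\in C_c^\infty:\ \mathrm b(K)\le1}\mathrm V_K(F).$$
For small $h$, we have $|f_h(v)-f(v)|\le\mathrm b(K)Mh^R$ throughout $\mathcal F$.

**Theorem 2.** Let $F_0\in\mathcal F$ be interior, and let $h\le h_0$.

(a) Let $\mathcal N$ be any neighborhood of $F_0$. Let $T$ be any sequence of estimators with
$$\sup_{F\in\mathcal N}|\mathrm E_FT-f(v)|\le(1+o(1))Mh^R.\tag{3.3}$$
Then
$$\liminf\ \sup_{F\in\mathcal N}\frac{\mathrm{Var}_F[T]}{\mathrm V^*(F)}\ge1.$$

(b) Suppose also that Assumption 3 holds and $h_0^{2R+1}=o(h^{R+1})$. For every $\varepsilon>0$, one can choose $\lambda$, a sequence of kernels $K$ from a finite list, and a neighborhood $\mathcal N$ of $F_0$ such that $\hat f(v)$ satisfies (3.3) on all of $\mathcal F$ and
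$$\limsup\ \sup_{F\in\mathcal N}\frac{\mathrm{Var}_F[\hat f(v)]}{\mathrm V^*(F)}\le1+\varepsilon.$$
If $h\max_lN_l\to0$ or $h\min_lN_l\to\infty$, a single kernel achieves this with $\mathcal N=\mathcal F$.

The estimators in (a) may be nonlinear. They may use monotonicity, the endpoints of the bid supports, and the restriction that all auctions share one $F$.

**Corollary 1.** Suppose that $\mathcal F$ has an interior element, and let $h_*$ solve $h_*^{2R+1}W(h_*)=1$. Then $h_*$ satisfies all the bandwidth conditions above, and
$$\inf_T\sup_{F\in\mathcal F}\big\{\mathrm E_F(T-f(v))^2\big\}^{1/2}\asymp h_*^R.$$
This rate is attained by $\hat f(v)$ with $h=h_*$ and any $K$ with $\mathrm b(K)<\infty$.

**Remark 3.2.** With a common $N$, the rate is
$$(NL)^{-R/(2R+1)}+(N^3L)^{-R/(2R+3)},$$
and the dominant term changes at $N\asymp L^{1/(2R)}$.

For unequal sizes, take $N_l=1+\lceil(L/l)^{1/a}\rceil$ with $1<a<3$. The average auction size is bounded. Summing over dyadic ranges of $N_l$ gives $W(h)\asymp Lh^{a-1}$ for $h\ge L^{-1/a}$. The minimax rate is therefore $L^{-R/(2R+a)}$, which is faster than the fixed-$N$ rate $L^{-R/(2R+3)}$.

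**Remark 3.3.** Weighting matters even for bounded sizes. In that case
$$\mathrm V_K\sim\frac{f(v)\|K'\|^2}{h^3\sum_lN_l/m_{N_l-1}(v)^2}.$$
Suppose that valuations are uniform on $[0,1]$, so $m_{N-1}(v)=v/N$. Let half of the auctions have 2 bidders and half have 10. Giving every auction an equal share of $K$, which is the weighting in Section 5 of MMSX, multiplies the variance in (3.2) by about 32.

The last result returns to the setting of MMSX.

**Corollary 2.** Let $N_l=N$ be fixed and $R=2$. Let $F_0$ be interior, and suppose that the conditions of Theorem 1 of MMSX hold at $F_0$ with $1/7<\gamma<1/3$. Take $h=h_f$.

(a) There is a kernel $K$ with $\mathrm b(K)<\mathrm b(K_e)$ such that, under $F_0$,
$$(Lh_f^2h_g)^{1/2}\big(\hat f(v)-f_0(v)\big)\to_d\mathrm N(0,\mathrm V),\qquad\mathrm V<\mathrm V_{RGPV}(v).$$

(b) If RGPV has variance $O(1/(Lh^3))$ at each $F$ in a neighborhood $\mathcal N$ of $F_0$, then its worst-case bias over $\mathcal N$ is at least $(\mathrm b(K_e)-o(1))Mh^2$.

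For $\gamma<5/24$, the worst-case bias of $\hat f(v)$ is at most $(\mathrm b(K)+o(1))Mh^2$, so it improves on RGPV in both bias and variance. This range includes the value $\gamma=1/5$ used in the simulations of MMSX.

## 4 Inference

Let $\hat\sigma^2$ be $\sigma^2$ with $f(v)$ and $m_k(v)$ replaced by $H'(v)$ and $\hat m_k(v)$ from either fold. Following Armstrong and Kolesár (2020), let $\mathrm{cv}_\alpha(x)$ be the $1-\alpha$ quantile of $|\mathrm N(x,1)|$. Consider the interval
$$CI:=\hat f(v)\pm\hat\sigma\,\mathrm{cv}_\alpha\big(\mathrm b(K)Mh^R/\hat\sigma\big).$$

**Theorem 3.** Let Assumptions 1–3 hold, with $\mathrm b(K)<\infty$. Then $\hat\sigma/\sigma\to_p1$ uniformly on $\mathcal F$, and
$$\liminf\ \inf_{F\in\mathcal F}\mathrm P_F[f(v)\in CI]\ge1-\alpha.$$

No undersmoothing is required, so the interval can shrink at the rate of Corollary 1.

## 5 Conclusion

The function (1.1) determines the exact asymptotic trade-off between bias and variance for the valuation density, whatever the auction sizes. An estimator built from monotone equilibrium strategies approaches this bound. Smooth rearrangement with the kernels of MMSX does not.

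The results are pointwise, take $R$ and the bounds defining $\mathcal F$ as given, and do not cover covariates. The efficiency constant is the value of a convex program rather than a closed form. Outside the two cases at the end of Theorem 2(b), the best kernel can depend on the markups at $F_0$, although the weighting across auctions is always estimated from the data.

# Appendix

Throughout, $n$ is large. Unless stated otherwise, $\tau_k$, $a_k$ and $W$ are evaluated at $h$.

Let $\mathcal J$ be the set of even functions $\iota$ on $\mathbb R\setminus\{0\}$ such that, for $\omega>0$, $\iota(\omega)$ is nonincreasing, $\omega^2\iota(\omega)$ is nondecreasing, and
$$c(1+\omega^2)^{-1}\le\iota(\omega)\le C(1+\omega^{-2}).$$
By Arzelà–Ascoli, $\mathcal J$ is compact under locally uniform convergence. By Lemma 3, it contains $\iota_n:=\Lambda(\cdot/h)/W$ for suitable $c,C$. Define
$$S_\iota(K):=\frac1{2\pi}\int\frac{|K^{\mathrm{ft}}|^2}\iota,\qquad S_\iota^*:=\inf_{\mathrm b(K)\le1}S_\iota(K),\qquad|\varphi|_\iota^2:=\frac1{2\pi}\int|\varphi^{\mathrm{ft}}|^2\iota.$$
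Then $\mathrm V_K=f(v)S_{\iota_n}(K)/(hW)$ and $\mathrm V^*=f(v)S^*_{\iota_n}/(hW)$.

## A Proofs of the Main Results

**Proof of Theorem 1.**

*Variance bounds.* The Cauchy–Schwarz inequality and (2.3) give
$$\frac1{\iota_n(\omega)}\le W\sum_k\frac{w_k(\omega)^2(1+\rho_k^2\omega^2)}{n_k}\le\frac1{\iota_n(\sqrt{\omega^2+\lambda^2})}.$$
Since $\iota_n\in\mathcal J$, the outer terms differ by at most $C(1+\omega^2)\min\{1,\lambda^2/\omega^2\}$, and $S_{\iota_n}(K)\asymp1$. Integrating against $|K^{\mathrm{ft}}|^2$ proves the last assertion of the theorem.

*Conditional mean.* Condition on the first fold, and let $Z_0,Z_k,d_k$ be as in Lemma 2. On $I_1$, the pseudo valuations of group $k$ have CDF $\Gamma_k:=G_k\circ\hat s_k$, where $G_k$ is the bid CDF. Lemmas 1 and 2 give $\Gamma_k'\lesssim1$. Integration by parts yields
$$\mathrm E[\Psi_k(\hat V)\mid\text{first fold}]=-\int\kappa_k'F_k^\dagger,\qquad F_k^\dagger:=\Gamma_k+\hat m_k\Big(\Gamma_k'-\Gamma_k\frac{H'}H\Big).$$

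Suppose that $d_k$ is below a small constant, and let $t\in I_1$. Then $x:=s_k^{-1}(\hat s_k(t))$ lies in $I_2$, and $z:=x-t$ satisfies $|z|\lesssim d_k$. We have $\Gamma_k(t)=F(x)$ and $m_k(x)=\hat m_k(t)+z$. By (2.1), the bid density at $s_k(x)$ is $F(x)/(km_k(x))$. Substitution gives the identity
$$F_k^\dagger(t)=F(x)-zF(x)\frac{H'(t)}{H(t)}\Big(1-\frac z{m_k(x)}\Big).$$
Here $F(x)=F(t)+zf(t)+O(z^2)$, and $F(x)H'(t)/H(t)=f(t)+O(|z|+Z_0/h_0)$. The linear terms cancel, so
$$\|F_k^\dagger-F\|_{I_1}\lesssim d_kZ_0/h_0+kd_k^2\lesssim Z_k^2/h_0.$$
This also holds when $d_k$ is not small, because $F_k^\dagger$ is bounded.

Now $-\sum_k\int\kappa_k'F=f_h(v)$, and $\int|\kappa_k'|\lesssim a_k/h$ by Lemma 3. By Lemma 2, the conditional mean of the fold estimator differs from $f_h(v)$ in $L^2$ by at most
$$\frac C{hh_0}\sum_ka_k\|Z_k\|_{L^4}^2\lesssim\frac{h_0^{2R+1}}h.\tag{A.1}$$
This proves the bias bound. Since $W\le W(h_0)$, the square of (A.1) divided by $\sigma^2$ is $O(h_0^{2R}\log(1/h_0)/h)=o(1)$.

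*Linearization.* Put $\bar Z:=\sum_ka_kZ_k$ and
$$\psi_k(t):=\frac1h(K_k-\rho_kK_k')\Big(\frac{t-v}h\Big),\qquad e_k(t):=\frac{a_k}{\tau_kh}\Big(1+\frac{|t-v|}h\Big)^{-2}.$$
Since $1+\rho_k\asymp1/\tau_k$, Lemma 3 gives $|\psi_k|+h|\psi_k'|\lesssim e_k$. On $I_1$, Lemmas 1 and 2 give $|\hat m_k(t)/m_k(v)-1|\lesssim Z_k/h_0+|t-v|$. The integral in $\Psi_k$ and the effect of the cutoff $\zeta$ are both $O(a_k/\tau_k)$. Hence, by Lemma 3,
$$|\Psi_k(t)-\psi_k(t)|\lesssim e_k(t)\frac{Z_k+\bar Z}{h_0}+\frac{a_k}{\tau_k}.$$

Let $V$ be the valuation behind $\hat V$, and suppose that $d_k\le h$. If $\hat V\in I_1$, then $|\hat V-V|\lesssim d_k$. Otherwise both $V$ and $\hat V$ are at least $\eta/2$ away from $v$. Therefore
$$|\psi_k(\hat V)-\psi_k(V)|\lesssim\frac{d_k}h\big(e_k(V)+e_k(\hat V)\big)+\frac{a_k}{\tau_k}.$$
For $d_k>h$, this bound is immediate.

Both $V$ and $\hat V$ have bounded conditional densities on $I_1$, and $a_k^2/(n_k\tau_k^2)=a_k/W$. It follows that
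$$\sum_k\frac{\mathrm E(\Psi_k(\hat V)-\psi_k(V))^2}{n_k}\lesssim\frac1{hW}\Big(h+\frac{h_0^{2R+2}}{h^2}\Big)=o(\sigma^2).\tag{A.2}$$

After the two folds are averaged, each bid of group $k$ has weight $(1+O(1/n_k))/n_k$. By (B.1) below, $\sum_ka_k/n_k\le\sum_k\tau_k/W\to0$, so this weight may be replaced by $1/n_k$. Combining this with (A.1), (A.2) and conditional independence gives
$$\hat f(v)-f_h(v)=\sum_k\frac1{n_k}\sum_{i\in\text{group }k}\big\{\psi_k(V_i)-\mathrm E\psi_k(V_i)\big\}+r,\qquad\|r\|_{L^2}=o(\sigma).$$

*Normality.* We have $|f(t)-f(v)|\lesssim|t-v|$ and $\int K_kK_k'=0$. Thus
$$\mathrm{Var}[\psi_k(V)]=\frac{f(v)}h\big(\|K_k\|^2+\rho_k^2\|K_k'\|^2\big)+O(a_k^2/\tau_k^2).$$
The leading sum therefore has variance $\sigma^2(1+O(h))$. Its summands are independent and bounded by $C/(hW)=o(\sigma)$, so Lindeberg's theorem applies. Every bound used is uniform on $\mathcal F$. ∎

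**Proof of Theorem 2.** We prove (a) in four steps, and then (b).

*A locally polynomial base point.* Let $e$ and its first $R-1$ derivatives vanish at $v$. Let $e^{(R)}$ equal $f_0^{(R)}$ times a smooth $[0,1]$-valued cutoff that is one near $v$ and is supported in $[v-\delta,v+\delta]$. Put $f_1:=f_0-\zeta e+c_\delta\zeta$, where $c_\delta=O(\delta)$ preserves total mass and $\zeta$ is taken nonnegative.

The derivatives of $e$ of order below $R$ are $O(\delta)$. For small $\delta$, the distribution $F_1$ is therefore interior and arbitrarily close to $F_0$, and $f_1^{(R)}=0$ near $v$.

From now on, $F,f,Q,\beta_k$ and $\iota_n$ refer to $F_1$. It suffices to consider a subsequence along which $\iota_n\to\iota\in\mathcal J$. Fix $0<\varsigma<(S_\iota^*)^{1/2}$. By Lemma 4 and rescaling by a constant, there is $\chi\in C_c^\infty$ such that $\Phi:=\chi^{(R+4)}$ and $\varphi:=\Phi'$ satisfy
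$$\|\varphi^{(R)}\|_{\mathbb R}<1,\qquad\varphi(0)-1>\varsigma|\varphi|_\iota.\tag{A.3}$$

*A one-parameter family.* Let $\alpha_0:=F(v)$, $\ell:=hf(v)/\alpha_0$ and $A:=Mh^{R+1}/f(v)$. For $|\theta|\le1$, define the distribution $F^\theta$ by its quantile function
$$Q^\theta(\alpha):=Q(\alpha)-\theta A\Phi(u),\qquad u:=\ell^{-1}\log(\alpha/\alpha_0).$$
In the coordinate $y=(t-v)/h$, the map $Q^\theta\circ F$ is $y\mapsto y-\theta(A/h)(\Phi(y)+o(1))$. The remainder tends to zero in $C^{R+1}$ and has bounded support. Inverting this map gives
$$f^\theta(v+hy)=f(v+hy)+\theta Mh^R(\varphi(y)+o(1)),\tag{A.4}$$
where the remainder tends to zero in $C^R$, uniformly in $\theta$. By (A.3), $F^\theta\in\mathcal N$ eventually. By Lemmas 1(c) and 4, $\mathrm V^*(F^\theta)\sim f(v)S_\iota^*/(hW)$ uniformly in $\theta$.

*Information.* In the variable $u$, equation (2.2) has constant coefficients. Hence $\beta_k^\theta=\beta_k+\theta\dot\beta_k$, where
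$$\dot\beta_k(\alpha)=-AY_k(u),\qquad Y_k^{\mathrm{ft}}(\omega)=\frac{\Phi^{\mathrm{ft}}(\omega)}{1+i\omega/(k\ell)}.$$
Because $Y_k$ is an average of translates of $\Phi$, its derivatives are bounded uniformly in $k$. Also $\Phi^{\mathrm{ft}}(0)=0$ and $|1+i\omega/(k\ell)|^{-2}\lesssim\tau_k^2(1+\omega^{-2})$. Plancherel's identity then gives
$$\int\big\{Y_k^2+(1+u^2)Y_k'^2\big\}\,du\lesssim\tau_k^2.\tag{A.5}$$

For $\alpha\ge F(v+5\eta)$, we have $\dot\beta_k(\alpha)=-Ak\ell(\alpha_0/\alpha)^k\int\Phi(y)e^{k\ell y}dy$. Integrating by parts $R+4$ times shows that, on this range,
$$|\dot\beta_k|+|\dot\beta_k'|+|\dot\beta_k''|\lesssim h^{2R+6}e^{-ck}.\tag{A.6}$$

Let $g_k^\theta$ be the bid density. On the part of its support where it depends on $\theta$, it is jointly Lipschitz in $\theta$ and the bid. Differentiating $G_k^\theta(\beta_k^\theta(\alpha))=\alpha$ shows that its score at the $\alpha$-quantile is $-\partial_\alpha\{\dot\beta_k/(\beta_k^\theta)'\}$. Let $\mathcal I_k(\theta)$ be the integral of the squared score over $\alpha\in(0,1)$.

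On $F(I_5)$, Lemma 1 shows that $(\beta_k^\theta)''$ is bounded and that
$$\frac1{\alpha(\beta_k^\theta)'(\alpha)^2}=\frac{1+O(h+h|u|)}{\alpha_0\beta_k'(\alpha_0)^2}.$$
Below $F(I_5)$ the score vanishes. Above it, we use (A.6) and $|\beta_k''|\lesssim k$. Since $\beta_k'(\alpha_0)=s_k'(v)/f(v)$ and $s_k'(v)/(k\ell)=\rho_k$, the bound (A.5) yields
$$\mathcal I_k(\theta)\le\frac{M^2h^{2R+1}}{f(v)}\Big\{\frac1{2\pi}\int\frac{|\varphi^{\mathrm{ft}}(\omega)|^2}{s_k'(v)^2+\rho_k^2\omega^2}\,d\omega+Ch\tau_k^2\Big\}.$$

By Lemma 1, $s_k'(v)\asymp1$ and $|s_k'(v)-1|\lesssim1/k\asymp h\rho_k$. The ratio of $s_k'(v)^2+\rho_k^2\omega^2$ to $1+\rho_k^2\omega^2$ is thus bounded away from zero, and equals $1+O(h/|\omega|)$ uniformly in $k$. Dominated convergence gives
$$\sum_kn_k\sup_\theta\mathcal I_k(\theta)\le(1+o(1))\mathcal I,\qquad\mathcal I:=\frac{M^2h^{2R+1}W|\varphi|_\iota^2}{f(v)}.$$

*Chaining.* Divide $[-1,1]$ into $q:=\lceil1/h\rceil$ equal steps. For adjacent points $\theta,\theta'$,
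$$\int\Big(\sqrt{g_k^\theta}-\sqrt{g_k^{\theta'}}\Big)^2\le q^{-2}\sup_\theta\mathcal I_k(\theta)+C|\dot\beta_k(1)|.$$
The first term bounds the integral over the common support, by Cauchy–Schwarz. The second accounts for the moving upper endpoint. Since $n_k\le W/h^2$, (A.6) gives $\sum_kn_k|\dot\beta_k(1)|\lesssim h^3\mathcal I$.

Let $p,p'$ be the joint densities of the sample at $\theta,\theta'$. Squared Hellinger distance is subadditive over products, so
$$D^2:=\int(\sqrt p-\sqrt{p'})^2\le(1+o(1))\mathcal I/q^2.$$
This tends to zero because $h\le h_0$ implies $h^2\mathcal I\lesssim h\log(1/h)$.

Let $\bar\sigma^2:=\sup_\theta\mathrm{Var}_\theta[T]$, which we may assume finite, and let $\Delta:=\mathrm E_\theta T-\mathrm E_{\theta'}T$. By Cauchy–Schwarz,
$$|\Delta|=\Big|\int(T-\mathrm E_\theta T)(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})\Big|\le D(2\bar\sigma+|\Delta|).$$
Summing over the $q$ steps, and using (3.3) and (A.4), we obtain
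$$2Mh^R(\varphi(0)-1-o(1))\le\mathrm E_1T-\mathrm E_{-1}T\le(2+o(1))\bar\sigma\,\mathcal I^{1/2}.$$
By (A.3), $\bar\sigma^2\ge(1-o(1))\varsigma^2f(v)/(hW)$. Letting $\varsigma^2\uparrow S_\iota^*$ proves (a).

*Part (b).* The maps $\iota\mapsto S_\iota(K)$ and $\iota\mapsto S^*_\iota$ are continuous and positive on the compact set $\mathcal J$. So there is a finite list of kernels with $\mathrm b(K)\le1$ that contains, for each $\iota$, one with $S_\iota(K)\le(1+\varepsilon/2)S_\iota^*$. Choose the one corresponding to $\iota_n$ at $F_0$.

By Lemma 1(c), moving $F$ a distance $\delta$ from $F_0$ changes $\Lambda$ by a factor $1+O(\delta)$, uniformly in $\omega$. The same then holds for $\mathrm V_K/\mathrm V^*$. Taking $\delta$ and $\lambda$ small, Theorem 1 gives both the variance claim and (3.3).

In the two special cases, every limit of $\iota_n$ is proportional to $\omega^{-2}$ or to $1$, respectively, whatever the sequence in $\mathcal F$. It then suffices to take a near-minimizer of $\|K'\|$ or of $\|K\|$ subject to $\mathrm b(K)\le1$. ∎

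**Proof of Corollary 1.** Since $h_0^{2R+1}W(h_0)>1$, we have $h_*\le h_0$. Therefore
$$h_*^{2R+1}\ge\frac1{W(h_0)}=\frac{h_0^{2R+2}}{\log(1/h_0)}.$$
The bandwidth conditions follow from $\frac{2R+2}{2R+1}<\frac{2R+1}{R+1}<R+1$ and $h_*W(h_*)=h_*^{-2R}$.

Theorem 1 gives the upper bound. If the maximal risk of some estimator were $o(h_*^{2R})$ along a subsequence, it would satisfy (3.3) with variance $o(\mathrm V^*)$. This contradicts Theorem 2(a). ∎

**Proof of Corollary 2.** (a) The kernel $K_e$ is even and compactly supported. It is $C^4$ because $K_f$ and $K_r$ are $C^2$. Taylor's formula gives
$$\int K_e\varphi-\varphi(0)=\int P\varphi'',\qquad P(u):=\int_{|u|}^\infty(y-|u|)K_e(y)\,dy,$$
so $\mathrm b(K_e)=\int|P|$.

Suppose that $K_e$ minimized the scale-invariant quantity $\|K'\|^2\mathrm b(K)^{3/2}$ over compactly supported $C^1$ kernels. Let $\chi$ be smooth with compact support in $U:=\{u>0:P(u)\ne0\}$. Adding $\delta\chi''$ to $K_e$ adds $\delta\chi$ to $P$. Stationarity at $\delta=0$ forces
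$$K_e^{(4)}=\frac{3\|K_e'\|^2}{4\,\mathrm b(K_e)}\operatorname{sgn}P\quad\text{on }U.$$
Since $P''=K_e$ on $(0,\infty)$, the set $U$ accumulates at the right endpoint of the support of $K_e$. The continuous function $K_e^{(4)}$ vanishes there, which is a contradiction.

After mollifying and rescaling a better kernel, we obtain $K\in C_c^\infty$ with $\mathrm b(K)<\mathrm b(K_e)$ and $\|K'\|<\|K_e'\|$. The claim follows from Theorem 1, Remark 3.1, (3.1) and $h^2=o(\sigma)$.

(b) Take $F=F_1$ as in the proof of Theorem 2. It still satisfies Assumption 1 of MMSX. Its value of $\mathrm b(K_e)$ is arbitrarily close to that at $F_0$, because $s_k'(v)$ is. Here $k=N-1$.

Lemma 7 of MMSX and the proof of their Theorem 1 show that, under $F$,
$$\hat f_{RGPV}(v)=f(v)+\frac1n\sum_i\{\psi(B_i)-\mathrm E\psi(B_i)\}+r,\qquad r=o_p\big((nh^3)^{-1/2}\big).$$
They also show that $h^2\psi(s_k(v)+s_k'(v)hy)\to-m_k(v)K_e'(y)$, boundedly and with bounded support in $y$. By the variance assumption, $(nh^3)^{1/2}r$ is bounded in $L^2$. It therefore tends to zero in $L^{4/3}$.

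Take any $\varphi=\Phi'=\chi^{(7)}$ with $\chi\in C_c^\infty$ and $\|\varphi''\|_{\mathbb R}<1$. Construct $F^{\pm1}$ as before, with $\Phi+k\ell\chi^{(5)}$ in place of $\Phi$. Then (A.4) still holds, and $Y_k=k\ell\chi^{(5)}$ has compact support. The bid support does not move, and
$$x(b):=\frac{g_k^\theta(b)}{g_k(b)}-1=\frac{\theta Mh^3}{f(v)m_k(v)}(\Phi(y)+o(1)),\qquad b=s_k(v)+s_k'(v)hy,$$
uniformly and with bounded support in $y$.

Since $nh^7\to0$, the likelihood ratio of the sample equals $1+\sum_ix(B_i)$ plus a term of $L^2$ norm $O(nh^7)$. The sum has $L^4$ norm $O((nh^7)^{1/2})$. By Hölder's inequality,
$$\mathrm E_\theta\hat f_{RGPV}(v)-\mathrm E_0\hat f_{RGPV}(v)=\mathrm E_0[\psi(B)x(B)]+o(h^2)=\theta Mh^2\int K_e\varphi+o(h^2).$$
At one of $\theta=\pm1$, the absolute bias is therefore at least $Mh^2(|\int P\varphi''|-o(1))$.

Finally, let $\varphi''$ approximate $\operatorname{sgn}P$ on the support of $P$. Its finitely many moment conditions can be met by adding small, wide bumps outside that support. ∎

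**Proof of Theorem 3.** Lemmas 2 and 3 give $|\hat\sigma^2/\sigma^2-1|\lesssim\bar Z/h_0\to_p0$. The function $\mathrm{cv}_\alpha(x)-x$ extends continuously to $[0,\infty]$. Hence the half-length of $CI$ is $\sigma\,\mathrm{cv}_\alpha(\mathrm b(K)Mh^R/\sigma)+o_p(\sigma)$, uniformly on $\mathcal F$. Coverage follows from Theorem 1 and $|f_h(v)-f(v)|\le\mathrm b(K)Mh^R$. ∎

## B Lemmas

**Lemma 1.** The following hold uniformly in $k\ge1$ and $F\in\mathcal F$.

(a) $\beta_k'\asymp1$, $s_k'\asymp1$, $m_k\asymp F/k$, and $|\beta_k''(\alpha)|\lesssim k/\alpha$.

(b) $\beta_k'$ is Lipschitz on $F(I_5)$, and $km_k$ is Lipschitz on $I_5$.

(c) If $\tilde F\in\mathcal F$ is at distance $\delta$ from $F$, then $|\tilde m_k(v)/m_k(v)-1|\lesssim\delta$.

**Proof.** By (2.2), $\beta_k'(\alpha)=\int_0^1Q'(\alpha y)ky^kdy$, which lies in $[1/(2C_0),C_0]$. Part (a) follows from
$$s_k'=f\,\beta_k'(F),\qquad km_k=F\,\beta_k'(F),\qquad\alpha\beta_k''=kQ'-(k+1)\beta_k'.$$

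For (b), let $\alpha_1:=F(v-6\eta)$ and write
$$\beta_k'(\alpha)=k\alpha^{-k-1}\int_0^{\alpha_1}Q'(u)u^kdu+\int_{\alpha_1/\alpha}^1Q'(\alpha y)ky^kdy.$$
On $F(I_5)$, we have $\alpha_1/\alpha\le e^{-c}$. Since $Q'$ is Lipschitz on $F(I_6)$, both terms have bounded derivatives.

For (c), compare the integrands in (2.1). For $u\in[t_0,v]$, the logarithms of $F(v)/F(u)$ and $\tilde F(v)/\tilde F(u)$ are at least $(v-u)/C_0$ and differ by $O(\delta(v-u))$. The integrands thus differ by $O(k\delta(v-u)e^{-ck(v-u)})$. For $u<t_0$, they differ by $O(k\delta e^{-ck})$. Integration gives $O(\delta/k)$. ∎

**Lemma 2.** Let Assumptions 1 and 2 hold, and let $h\le h_0$. Then $\hat m_k\asymp1/k$ on $I_1$. There are random variables $Z_k\ge Z_0\ge0$, determined by the first fold, such that
$$\|H-F\|_{I_2}+h_0\|H'-f\|_{I_2}\lesssim Z_0,\qquad d_k:=\|\hat m_k-m_k\|_{I_1}\lesssim\frac{Z_k}{1+kh_0},$$
$$\sum_ka_k\|Z_k\|_{L^4}^2\lesssim h_0^{2R+2}.$$

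**Proof.** At any bandwidth, $\tau_k$ is nondecreasing in $k$ and $n_k\ge k$. Hence
$$\Big(\sum_k\tau_k\Big)^2\le2\sum_k\tau_k\sum_{j\le k}\tau_j\le2\sum_kk\tau_k^2\le2W.\tag{B.1}$$

Let $E_k:=\|\hat\beta_k-\beta_k\|_{(0,1]}$. By Lemma 1(a) and the Dvoretzky–Kiefer–Wolfowitz inequality, $E_k$ has sub-Gaussian norm $O(n_k^{-1/2})$.

We can write $\hat\beta_k(\alpha)=\beta_k(U)$, where $U$ is a uniform order statistic with $|\mathrm EU-\alpha|+\mathrm E(U-\alpha)^2\lesssim1/n_k$. Lemma 1 and a Taylor expansion then give $|\mathrm E\hat\beta_k-\beta_k|\lesssim1/n_k$ on $F(I_4)$.

*The error of $\hat Q$.* Write $W_0:=W(h_0)$, and let $\bar Q$ be $\hat Q$ with $\beta_k$ in place of $\hat\beta_k$. By (2.2), $\bar Q$ is a kernel average of $Q$. Thus $\bar Q-Q$ is $O(h_0^{R+1})$ on $F(I_3)$ and $O(h_0)$ on $[h_0,1-h_0]$.

After integration by parts, $|\hat Q-\bar Q|(\alpha)$ is bounded by a constant times the sum of two terms of the form
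$$\frac1{2h_0}\int_{\alpha-h_0}^{\alpha+h_0}|X(u)|\,du,\qquad X:=\sum_kc_k(\hat\beta_k-\beta_k),\qquad0\le c_k\le\frac{n_k\tau_k(h_0)}{W_0}.$$
By (B.1), $|\mathrm EX|\lesssim W_0^{-1/2}$ on $F(I_4)$. The same inequality shows that there are $O(W_0^{1/2}/h_0)$ groups. By Cauchy–Schwarz, everywhere on $(0,1)$,
$$|\mathrm EX|\lesssim\sum_kc_kn_k^{-1/2}\lesssim(h_0^2W_0)^{-1/4}\to0.$$

The groups are independent and $\sum_kc_k^2/n_k\le1/W_0$. Hence $\mathrm E\exp\{cW_0(X(u)-\mathrm EX(u))^2\}\le2$ for each $u$. Let $\bar X$ be the supremum over $\alpha$ of the window averages of $|X-\mathrm EX|$. Jensen's inequality gives $\mathrm E\exp(cW_0\bar X^2)\le1/h_0$, and so
$$\|\bar X\|_{L^4}\lesssim\{\log(1/h_0)/W_0\}^{1/2}=h_0^{R+1}.$$

*The error of $H$.* If $|\hat Q-Q|<\eta$ on $[h_0,1-h_0]$, then $\|\check F-F\|_{I_2}\lesssim\|\hat Q-Q\|_{F(I_3)}$. Otherwise one of the two variables $\bar X$ is bounded below by a positive constant, while $|\check F-F|\le1$. Also $\|H-F\|_{I_2}\le2\|\check F-F\|_{I_2}$, because $F$ is feasible in Step 1.

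It follows that $Z_0:=h_0^{R+1}+\|H-F\|_{I_2}$ has $L^4$ norm $O(h_0^{R+1})$. Since $|(H-F)^{(R+1)}|\le2M$, the interpolation inequality for derivatives gives $\|H'-f\|_{I_2}\lesssim Z_0/h_0$.

*The error of $\hat m_k$.* The bounds $1/C_0\le H'/H\le C$ imply $\hat m_k\asymp1/k$ on $I_1$. For $t_0\le u\le t$ and $t\in I_1$, they also give
$$\Big|\Big(\frac{H(u)}{H(t)}\Big)^k-\Big(\frac{F(u)}{F(t)}\Big)^k\Big|\lesssim kZ_0\min\Big\{1,\frac{t-u}{h_0}\Big\}e^{-k(t-u)/C_0}.$$
The initial error $|\hat m_k(t_0)-m_k(t_0)|$ is at most $E_k+CZ_0$. On $I_1$, it is damped by the factor $e^{-k\eta/C_0}$. Integrating proves the bound on $d_k$ with $Z_k:=Z_0+e^{-ck}E_k$, for a small $c>0$. Finally,
$$\sum_k\frac{a_ke^{-2ck}}{n_k}\lesssim\frac{h^2}{W(h)}\le\frac{h_0^2}{W_0}\le h_0^{2R+2}.\qquad∎$$

**Lemma 3.** Let $x_k\asymp x_k'\asymp1/k$, and put $\delta_k:=|\log(x_k'/x_k)|$. For all fixed integers $j,p\ge0$,
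$$|K_k[\mathbf x]^{(j)}(u)|\lesssim\frac{a_k}{(1+|u|)^p},\qquad\big|(K_k[\mathbf x']-K_k[\mathbf x])^{(j)}(u)\big|\lesssim\frac{a_k(\delta_k+\sum_ia_i\delta_i)}{(1+|u|)^p}.$$
Moreover, $\iota_n\in\mathcal J$.

**Proof.** Write $w_k=a_kp_k/\sum_ia_ip_i$, where
$$p_k(\omega):=\big\{\tau_k^2+(\tau_kx_k/h)^2(\omega^2+\lambda^2)\big\}^{-1}.$$
The coefficients $\tau_k^2$ and $(\tau_kx_k/h)^2$ are bounded, and their sum is bounded away from zero. For fixed $\lambda$, it follows that $(1+\omega^2)^{-1}\lesssim p_k\lesssim1$. All $\omega$-derivatives of $p_k$ and of $\partial p_k/\partial\log x_k$ grow at most polynomially, uniformly in $k$.

The derivatives of $w_k/a_k$ therefore grow at most polynomially. Changing $\mathbf x$ to $\mathbf x'$ changes each of them by at most a polynomial times $\delta_k+\sum_ia_i\delta_i$. Since $K^{\mathrm{ft}}$ is a Schwartz function, Fourier inversion gives both bounds.

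With $\lambda=0$ and $x_k=m_k(v)$, we have $\iota_n=\sum_ka_kp_k$. Each $p_k$ then lies in the convex set $\mathcal J$. ∎

**Lemma 4.** Let $\iota\in\mathcal J$ and $0<\varsigma<(S_\iota^*)^{1/2}$. There is $\varphi=\chi^{(R+5)}$, with $\chi\in C_c^\infty$, such that
$$\varphi(0)>\varsigma|\varphi|_\iota+\|\varphi^{(R)}\|_{\mathbb R}.$$
The map $\iota\mapsto S_\iota^*$ is positive, finite and continuous on $\mathcal J$.

**Proof.** Suppose that no such $\varphi$ exists. By the Hahn–Banach and Riesz theorems, there are a function $y$ with $(2\pi)^{-1}\int|y|^2/\iota\le\varsigma^2$ and a signed measure $\nu$ of total variation at most one such that
$$\varphi(0)=\frac1{2\pi}\int\bar y\,\varphi^{\mathrm{ft}}+\int\varphi^{(R)}d\nu\qquad\text{for all }\varphi=\chi^{(R+5)}.$$
Taking Fourier transforms gives $y=1-(-i\omega)^R\nu^{\mathrm{ft}}$ almost everywhere. The function $\nu^{\mathrm{ft}}$ is bounded, and $y$ is square integrable on $|\omega|>1$. Hence $\nu^{\mathrm{ft}}\in L^2$, so $\nu$ has an integrable density.

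Let $\varrho_\delta:=\delta^{-1}K_0(\cdot/\delta)$, and let $\nu_A$ be the restriction of $\nu$ to $[-A,A]$. Consider
$$K:=\varrho_\delta-(-1)^R\varrho_\delta^{(R)}*\nu_A\in C_c^\infty.$$
It satisfies
$$K^{\mathrm{ft}}(\omega)=K_0^{\mathrm{ft}}(\delta\omega)\{1-(-i\omega)^R\nu_A^{\mathrm{ft}}(\omega)\},\qquad\mathrm b(K)\le\delta^R\mathrm b(K_0)+\int|\varrho_\delta*\nu_A|.$$
Let $A\to\infty$ and then $\delta\to0$. Because $\nu$ has a density, $\limsup\mathrm b(K)\le1$. By dominated convergence, $\limsup S_\iota(K)\le\varsigma^2$.

For $x\ge1$, replacing $K$ by $xK(x\,\cdot)$ divides $\mathrm b(K)$ by $x^R$ and multiplies $S_\iota(K)$ by at most $x^3$. Hence $S_\iota^*\le\varsigma^2$, a contradiction.

For the last assertion, $S_\iota^*$ is finite because a rescaling of $K_0$ is feasible. It is upper semicontinuous as an infimum of continuous functions. If $\mathrm b(K)\le1$, and $\varphi\in C_c^\infty$ integrates to zero, then
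$$\varphi(0)-\|\varphi^{(R)}\|_{\mathbb R}\le\int K\varphi\le S_\iota(K)^{1/2}|\varphi|_\iota.$$
A sufficiently dilated $\varphi$ with $\varphi(0)=1$ shows that $S_\iota^*>0$. Applying the same inequality to the $\varphi$ found above gives lower semicontinuity, because $\iota\mapsto|\varphi|_\iota$ is continuous. ∎
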